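\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\Var}{{\rm Var}}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\ii}{{\rm i}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf A Tomaszewski-type theorem for the bootstrap mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}\ Let $B(n,p)$ be a binomial random variable. Guo, Hu and Wang proved that, for $n\geq 2$ and $k=0,1,\ldots,n$, the variable $B(n,k/n)$ lies within one standard deviation of its mean with probability at least $(1-1/n)^{n-1}$. This variable is the sum of $n$ draws with replacement from a list of $n$ zeros and ones. In this note, we prove that the same sharp bound holds for every list of $n\geq 2$ real numbers, and we determine all lists which attain it. Thus, whatever the data, the mean of a bootstrap resample of the original size is within one standard error of the sample mean with probability greater than $1/e$, and $1/e$ is the best constant valid for all $n$.

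\section{Introduction and main result}

Write $B(n,p)$ for a binomial random variable with $n$ trials and success probability $p$. {\it Chv\'{a}tal's theorem} concerns the case of an integer mean: for $n\geq 2$, the integer $k$ nearest to $2n/3$ minimizes $P(B(n,k/n)\leq k)$. See Janson \cite{Ja}, Barabesi et al.\ \cite{BPR} and Sun \cite{Su}.

{\it Tomaszewski's theorem} states that a linear combination of independent symmetric signs is within one standard deviation of zero with probability at least $1/2$. It was proved by Keller and Klein \cite{KK}, after weaker bounds such as the $3/8$ of Holzman and Kleitman \cite{HK}. The probability $P(|X-E[X]|\leq\sqrt{\Var(X)})$ has since been studied for the Gamma distribution (\cite{SHSa}) and for other infinitely divisible distributions (\cite{SHSb}, \cite{ZHS}). The work closest to this note is that of Guo, Hu and Wang \cite{GHW}, who combined the two themes and showed that for $n\geq 2$,
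\begin{align}\label{GHW}
\min_{0\leq k\leq n}P\left(|B(n,k/n)-k|\leq\sqrt{\frac{k(n-k)}{n}}\right)=c_n:=\left(\frac{n-1}{n}\right)^{n-1}.
\end{align}
The sequence $c_n$ decreases to $1/e$.

Tomaszewski's theorem allows arbitrary real coefficients, while (\ref{GHW}) involves only $n+1$ distributions. There is, however, a natural place for coefficients in (\ref{GHW}). The variable $B(n,k/n)$ is the sum of a bootstrap resample (Efron \cite{Ef}) of a data set with $k$ ones and $n-k$ zeros. We ask whether the minimum becomes smaller when the data are arbitrary real numbers. To our knowledge, this question has not been considered before.

After centering and scaling, a nonconstant data set is a point of
$$
\mathcal{A}_n:=\Big\{a\in\mathbb{R}^n:\ \sum_{j=1}^n a_j=0,\ \sum_{j=1}^n a_j^2=1\Big\}.
$$
Let $J_1,\ldots,J_n$ be independent and uniform on $\{1,\ldots,n\}$, and let $N_j$ be the number of them equal to $j$. For $a\in\mathcal{A}_n$, put
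$$
S:=a_{J_1}+\cdots+a_{J_n}=\sum_{j=1}^n a_jN_j.
$$
Then $E[S]=0$, $\Var(S)=1$ and $P(N_j=1)=c_n$. Our main result shows that the minimum does not change.

\begin{thm}\label{main}
Let $n\geq 2$ and $a\in\mathcal{A}_n$, with $a_1\geq\cdots\geq a_n$.

{\rm (i)} We have
$$
P(|S|\leq 1)\geq\left(\frac{n-1}{n}\right)^{n-1}.
$$
That is, at least $n(n-1)^{n-1}$ of the $n^n$ sums $a_{j_1}+\cdots+a_{j_n}$ lie in $[-1,1]$.

{\rm (ii)} Equality holds in {\rm (i)} if and only if
\begin{align}\label{eq1}
na_2<-1\quad\mbox{and}\quad 2a_1+(n-2)a_n>1,
\end{align}
or
\begin{align}\label{eq2}
na_{n-1}>1\quad\mbox{and}\quad 2a_n+(n-2)a_1<-1.
\end{align}

{\rm (iii)} The stronger inequality $P(|S|<1)\geq c_n$ holds, except when $n=4$ and $a=(\frac12,\frac12,-\frac12,-\frac12)$. In that case $P(|S|<1)=3/8$.
\end{thm}

The vector $(n-1,-1,\ldots,-1)/\sqrt{n(n-1)}$ satisfies (\ref{eq1}). Hence the bound is attained for every $n$, on an open set of data having one dominant outlier. Undoing the normalization gives the following statement, whose case $x_j\in\{0,1\}$ is (\ref{GHW}).

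\begin{cor}
Let $n\geq 2$, let $x_1,\ldots,x_n$ be real numbers with mean $\bar{x}$, and let $\bar{X}^*$ be the mean of $n$ independent uniform draws from this list. Then
$$
P\left(|\bar{X}^*-\bar{x}|\leq\frac1n\Big(\sum_{j=1}^n(x_j-\bar{x})^2\Big)^{1/2}\right)\geq c_n>\frac1e,
$$
and the first inequality is an equality for the list $1,0,\ldots,0$.
\end{cor}

It matters that the atoms of a single draw have masses which are multiples of $1/n$. Indeed, as $p\downarrow 1/(n+1)$, the probability that $B(n,p)$ is within one standard deviation of its mean tends to $c_{n+1}<c_n$.

The proof in \cite{GHW} uses the Berry--Esseen inequality together with direct evaluation of binomial probabilities. For general data, that inequality with the constant used in \cite{GHW} gives only the lower bound $0.682-0.95\sum|a_j|^3$, which leaves an open set of vectors untreated for every $n$. We work instead with three values of the characteristic function of $S$. They suffice unless the data fall into two tight clusters, and clustered data are treated by conditioning. The proof does not use (\ref{GHW}), and its numerical steps can be checked by hand.

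Three ingredients have known antecedents. Bounding a probability by a bounded part of the characteristic function is the idea of Prawitz's inequality \cite{Pr}, which is also used in \cite{KK}. Lemma \ref{cf}(ii) reflects the fact that the traces of matrices in $SU(n)$ fill a hypocycloid (see Kaiser \cite{Ka}); we prove what we need directly. The identity in (\ref{zb}) is the zero-bias identity of Goldstein and Reinert \cite{GR}.

\section{Proof}

In Subsection 2.1, we split $S$ into a binomial part and a remainder, and reduce Theorem \ref{main} to Proposition \ref{key}. Subsection 2.2 contains estimates for the characteristic function. Subsections 2.3--2.5 prove the proposition for $n\geq 5$, and Subsection 2.6 proves it for $n\leq 4$. The coordinates of $a$ are not assumed to be ordered unless we say so. We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the standard basis vectors, and $\one=(1,\ldots,1)$.

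\subsection{Decomposition of $S$}

Let $I\subset\{1,\ldots,n\}$ have $k$ elements, $1\leq k\leq n/2$, and set
$$
w_I:=\sum_{j\in I}e_j-\frac kn\one,\qquad \sigma^2:=\|w_I\|^2=\frac{k(n-k)}{n}.
$$
Write $a=hw_I+b$ with $b\perp w_I$, and let $v:=\|b\|^2$. Since also $b\perp\one$, the coordinates of $b$ sum to zero both on $I$ and on its complement. With $K:=\sum_{j\in I}N_j\sim B(n,k/n)$ and $R:=\sum_j b_jN_j$, we have
\begin{align}\label{dec}
S=h(K-k)+R,\qquad h^2\sigma^2+v=1.
\end{align}
Given $K=l$, the variable $R$ is distributed as a sum of independent uniform draws, $l$ of them from $(b_j)_{j\in I}$ and $n-l$ from $(b_j)_{j\notin I}$. So it has conditional mean zero and conditional variance
\begin{align}\label{var}
v_l=\frac lk\sum_{j\in I}b_j^2+\frac{n-l}{n-k}\sum_{j\notin I}b_j^2.
\end{align}
We say that $a$ is {\it $k$-clustered} if $\sigma^2v\leq 1/10$ for some $I$ with $k$ elements.

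We also need a fact about pairs of distinct indices. Call $\{i,j\}$ {\it far} if $|a_i-a_j|\geq 1$, and {\it near} otherwise. The events
$$
D_0:=\{(N_1,\ldots,N_n)=\one\},\qquad D_{\{i,j\}}:=\{(N_1,\ldots,N_n)=\one\pm(e_i-e_j)\}
$$
are disjoint, and each has probability $n!/n^n$. We have $|S|<1$ on $D_0$, and on $D_{\{i,j\}}$ if the pair is near. Since $(a_i-a_j)^2\leq 2(a_i^2+a_j^2)$, all differences $|a_i-a_j|$ are at most $\sqrt2$, and
\begin{align}\label{far}
\begin{array}{c}
\mbox{two disjoint far pairs exist only if}\\[2pt]
a\mbox{ is a permutation of }(\frac12,\frac12,-\frac12,-\frac12,0,\ldots,0).
\end{array}
\end{align}

\begin{pro}\label{key}
Let $n\geq 2$ and $a\in\mathcal{A}_n$. If $n=4$, assume that $a$ is not a permutation of $(\frac12,\frac12,-\frac12,-\frac12)$. Then at least one of the following holds:

{\rm (A)} $P(|S|<1)>c_n$;

{\rm (B)} $\{N_i=1\}\subset\{|S|<1\}$ for some index $i$.
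\end{pro}

Both alternatives are unchanged when $a$ is replaced by $-a$. Thus we may always assume that $h\geq 0$ in (\ref{dec}).

\medskip
\noindent{\bf Proof of Theorem \ref{main}, assuming Proposition \ref{key}:}
For the excluded vector, $S$ is distributed as $B(4,1/2)-2$, so $P(|S|<1)=3/8$ and $P(|S|\leq 1)=7/8>c_4$. For any other vector, each of (A) and (B) gives $P(|S|<1)\geq c_n$. This proves (i) and (iii).

Let $a_1\geq\cdots\geq a_n$. If (\ref{eq1}) holds, then $S<-1$ on $\{N_1=0\}$ and $S>1$ on $\{N_1\geq 2\}$. Hence $P(|S|\leq 1)\leq c_n$, and equality holds in (i). Condition (\ref{eq2}) is (\ref{eq1}) for the decreasing rearrangement of $-a$.

Conversely, suppose that $P(|S|\leq 1)=c_n$. Then (B) holds, and since every outcome has positive probability,
\begin{align}\label{same}
\{|S|\leq 1\}=\{N_i=1\}.
\end{align}
Take $I=\{i\}$ and $m=n-1$, and change the sign of $a$ if necessary so that $h\geq 0$. Let $j\neq i$. The outcome with $N_i=1$, $N_j=m$ gives $|b_j|\leq 1/m$. As $b_i=0$, we get $v\leq 1/m$ and $h^2=(1-v)n/m\geq 1-1/m^2$. So $h\geq 1/m$ if $m\geq 2$. This is also true for $m=1$, when $h=\sqrt2$. It follows that
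$$
na_j=-h+nb_j\leq 1,\qquad 2a_i+(n-2)a_j=h+(n-2)b_j>-1.
$$
These are values of $S$ with $N_i=0$ and $N_i=2$. By (\ref{same}), the first is less than $-1$ and the second is greater than $1$, for every $j\neq i$. In particular $a_i$ is the largest coordinate. Thus the original vector satisfies (\ref{eq1}) or (\ref{eq2}). \hfill$\Box$

\subsection{Estimates for the characteristic function}

The characteristic function of $S$ is $\varphi(t)=\psi(t)^n$, where $\psi(t):=\frac1n\sum_{j}e^{\ii ta_j}$. Put $\rho_n:=(1-1.4/n)^n$.

\begin{lem}\label{cf}
Let $n\geq 5$ and $a\in\mathcal{A}_n$.

{\rm (i)} $\re\varphi(2\pi/3)\geq 0.01$.

{\rm (ii)} $\re\varphi(t)\geq-(1-2/n)^n$ for all real $t$.

{\rm (iii)} If $|\varphi(2\pi)|>\rho_n$, then $a$ is $k$-clustered, where either $k=1$, or $k=2$ and $n\leq 14$, or $k=3$ and $n\in\{6,7\}$.
\end{lem}

\noindent{\bf Proof:} Write $\psi(t)=re^{\ii\gamma}$ with $r\geq 0$.

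(i) Let $t=2\pi/3$. Then $\re\psi(t)\geq 1-t^2/(2n)\geq 1-2.2/n>0$. So we can take $|\gamma|<\pi/2$, and
$$
r^n\geq(1-2.2/n)^n\geq 0.56^5>0.055.
$$
Let $\alpha=1.38/n$, fix a sign, and set $y_j=\alpha\pm ta_j$. Then
$$
\sum_j y_j=1.38,\qquad \sum_j y_j^2=t^2+\frac{1.38^2}{n}<2.19^2.
$$
The odd function $(y-\sin y)/y^2$ increases on $(0,\pi)$, because its derivative has the sign of $\tan(y/2)-y/2$. Therefore
$$
\sum_j(y_j-\sin y_j)\leq 2.19-\sin 2.19<1.376,
$$
and so $nr\sin(\alpha\pm\gamma)=\sum_j\sin y_j>0$ for both signs. This forces $|\gamma|<\alpha$. Hence $\re\varphi(t)=r^n\cos n\gamma>0.055\cos 1.38>0.01$.

(ii) Choose integers $\nu_j$ such that $y_j:=ta_j-\gamma-2\pi\nu_j\in[-\pi,\pi]$, and set
$$
U:=\sum_j(1-\cos y_j),\qquad V:=\sum_j(y_j-\sin y_j).
$$
From $\sum_j e^{\ii y_j}=nr$ we get $r=1-U/n$ and $\sum_j\sin y_j=0$. Since $\sum_j a_j=0$, it follows that $V=\sum_j y_j\equiv-n\gamma \pmod{2\pi}$. Thus
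$$
\varphi(t)=(1-U/n)^ne^{-\ii V}.
$$
If $U\geq 2$, there is nothing more to prove. Otherwise write $U=1-\cos\theta$ with $0\leq\theta<\pi$. For $y\in[0,\pi)$, regard $y^2$ and $y-\sin y$ as functions of $1-\cos y$. Their derivatives are $2y/\sin y$ and $\tan(y/2)$, which are increasing. So both functions are convex and vanish at zero, and hence are superadditive. This gives
\begin{align}\label{super}
\sum_j y_j^2\leq\theta^2,\qquad |V|\leq\theta-\sin\theta<\pi.
\end{align}
With $\varepsilon=\pi-\theta$, we obtain
$$
-\re\varphi(t)\leq F(\varepsilon):=\left(1-\frac{1+\cos\varepsilon}{n}\right)^n\cos(\varepsilon+\sin\varepsilon).
$$
On $[0,\pi]$, the function $F$ is positive only on the initial interval where $\varepsilon+\sin\varepsilon<\pi/2$. On that interval,
$$
\frac{F'(\varepsilon)}{F(\varepsilon)}=\frac{\sin\varepsilon}{1-(1+\cos\varepsilon)/n}-(1+\cos\varepsilon)\tan(\varepsilon+\sin\varepsilon)\leq\frac53\sin\varepsilon-2\sin\varepsilon\leq 0.
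$$
Hence $F(\varepsilon)\leq F(0)=(1-2/n)^n$.

(iii) Keep the notation of (ii), with $t=2\pi$. The hypothesis means that $U<1.4$, so $\theta^2<\arccos^2(-0.4)<3.93<4\pi^2/10$. Let $w$ be the orthogonal projection of $(\nu_1,\ldots,\nu_n)$ onto $\one^\perp$. The projection of $(y_1,\ldots,y_n)$ is $2\pi(a-w)$, so (\ref{super}) yields $\|a-w\|^2<1/10$. Consequently
$$
0<\|w\|^2<(1+10^{-1/2})^2<1.733.
$$
If two of the $\nu_j$ differed by at least $2$, we would have $\|w\|^2\geq 2$. So the $\nu_j$ take exactly two consecutive values, and $w=\pm w_I$ for some $I$ with $k\leq n/2$ elements. For this $I$,
$$
\sigma^2v=\|w\|^2-\langle a,w\rangle^2=\min_{\lambda\in\mathbb{R}}\|w-\lambda a\|^2<\frac1{10}.
$$
Finally, $k(n-k)/n<1.733$ leaves only the listed values of $k$ and $n$. \hfill$\Box$

\subsection{The case of $n\geq 5$, $|\varphi(2\pi)|\leq\rho_n$}

\begin{lem}\label{minor}
If $E[X^2]=1$, then
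$$
90\,P(|X|<1)\geq 40+44E\Big[\cos\frac{2\pi X}{3}\Big]-15E[\cos 2\pi X]+6E\Big[\cos\frac{8\pi X}{3}\Big].
$$
\end{lem}

\noindent{\bf Proof:} For $x\geq 0$, let $\theta=2\pi x/3$ and $z=1+2\cos\theta\in[-1,3]$. Then
$$
\frac{55+44\cos\theta-15\cos 3\theta+6\cos 4\theta}{15}=H(z):=1+\frac{34}{15}z+1.9z^2-1.3z^3+0.2z^4.
$$
It is enough to show that
\begin{align}\label{pt}
H(z)\leq x^2+6\ \ \mbox{for}\ 0\leq x<1,\qquad H(z)\leq x^2\ \ \mbox{for}\ x\geq 1,
\end{align}
since we can then put $x=|X|$ and take expectations. Note that $H$ is convex on $[-1,0]$, and
$$
H(-1)=32/15,\qquad H(-3/4)<0.981,\qquad H(0)=1.
$$

{\it Case 1}: $0\leq x<1$. Here $0<z\leq 3$, $z^2(7-2z)\leq(7/3)^3$, and $3-z\leq\theta^2\leq 4.4x^2$. Therefore
$$
H(z)-6=\frac{3-z}{10}\left(2z+z^2(7-2z)-\frac{50}{3}\right)\leq\frac{3-z}{10}\cdot\frac{55}{27}\leq x^2.
$$

{\it Case 2}: $1\leq x\leq 2$. Here $-1\leq z\leq 0$. If $z\geq-3/4$, convexity gives $H(z)\leq 1\leq x^2$. If $z\leq-3/4$, it gives $H(z)\leq 32/15-4.6s^2$, where $s=\sqrt{1+z}$. With $u=|x-3/2|\leq 1/2$, we have $s=2\sin(\pi u/3)\geq 2u$, so $x\geq(3-s)/2$. Thus
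$$
x^2+4.6s^2\geq 2.25-1.5s+4.85s^2\geq 2.25-\frac{2.25}{19.4}>2.134>\frac{32}{15}.
$$

{\it Case 3}: $x>2$. If $z\leq 0$, then $H(z)\leq 32/15<x^2$. Let $0\leq z\leq 3$. As a function of $x$, the quantity $z$ vanishes at $2$ and has Lipschitz constant $4\pi/3<30/7$. So $x\geq 2+7z/30$ and $x^2\geq 4+14z/15+z^2/20$. It follows that
\begin{align*}
x^2-H(z)&\geq 3-\frac43z-1.85z^2+1.3z^3-0.2z^4\\
&\geq(z-1.8)^2(0.886+0.58z-0.2z^2)+0.129-0.023z>0.
\end{align*}
This proves (\ref{pt}). \hfill$\Box$

\medskip
Now let $n\geq 5$ and $|\varphi(2\pi)|\leq\rho_n$. Lemma \ref{minor} and Lemma \ref{cf}(i), (ii) give
$$
90\,P(|S|<1)\geq L_n:=40.44-15\left(1-\frac{1.4}{n}\right)^n-6\left(1-\frac2n\right)^n.
$$
We have $L_5>37>36.864=90c_5$ and $L_6>36.8>36.2>90c_6$. For $n\geq 7$,
$$
L_n>40.44-15e^{-1.4}-6e^{-2}>35.9>35.7>90c_7\geq 90c_n.
$$
Hence (A) holds. For $n\geq 5$, it remains to treat the clustered vectors listed in Lemma \ref{cf}(iii).

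\subsection{The case of $n\geq 5$, $k=1$}

Let $a$ be $1$-clustered, say with $I=\{1\}$ and $h\geq 0$, and put $m=n-1$. Since $4/5\leq\sigma^2<1$, we have $v\leq 1/8$ and $\sqrt{7/8}\leq h\leq\frac12\sqrt{5(1-v)}$. The function $\frac12\sqrt{5(1-v)}+\sqrt{5v}$ increases on $[0,1/8]$, and its value at $1/8$ is less than $1.84$. Therefore
\begin{align}\label{hv}
\sqrt{5v}<h,\qquad h+\sqrt{5v}<1.84,\qquad h+\sqrt v<1.5.
\end{align}

Let $Y_1,Y_2,\ldots$ be independent uniform draws from the list $b_2,\ldots,b_n$, and set $R_l=Y_1+\cdots+Y_l$. Define
$$
q_0:=P(|R_{m+1}-h|<1),\qquad q_2:=P(|R_{m-1}+h|<1).
$$
The events $K=0,1,2$ have probabilities $\frac mnc_n$, $c_n$, $\frac12c_n$. So (\ref{dec}) gives
\begin{align}\label{three}
P(|S|<1)\geq c_n\left(\frac45q_0+1-P(|R_m|\geq 1)+\frac12q_2\right).
\end{align}
We show that the probability lost on $\{K=1\}$ is recovered on $\{K=0\}$ and $\{K=2\}$.

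For $0<\ell\leq 1$, let $f$ be the continuous function which is $0$ on $(-\infty,1-\ell]$, is $1$ on $[1,\infty)$, and is affine in between. By exchangeability and $\sum_{j\geq 2}b_j=0$,
\begin{align}
P(R_m\geq 1)&\leq E[R_mf(R_m)]=mE[Y_mf(R_{m-1}+Y_m)]\notag\\
&=\sum_{j=2}^n b_jE[f(R_{m-1}+b_j)-f(R_{m-1})]\notag\\
&=\frac1\ell\sum_{j=2}^n b_j^2\int_0^1P(1-\ell<R_{m-1}+ub_j<1)\,du.\label{zb}
\end{align}

First take $\ell=0.16$. Every value of $Y_m+Y_{m+1}-ub_j$ has the form $\langle b,e_p+e_q-ue_j\rangle$, and so has modulus at most $\sqrt{5v}$. By (\ref{hv}), the event in (\ref{zb}) implies
$$
h-1<0.84-\sqrt{5v}<R_{m+1}<1+\sqrt{5v}<h+1.
$$
Hence
\begin{align}\label{up}
P(R_m\geq 1)\leq\frac{v}{0.16}\,q_0\leq\frac{25}{32}q_0.
\end{align}

Next apply (\ref{zb}) to $-b$, with $\ell=1/2$. The event becomes $-1<R_{m-1}+ub_j<-1/2$. Since $|b_j|\leq\sqrt v$, it implies $-1-h<R_{m-1}<1-h$ by (\ref{hv}). Hence
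\begin{align}\label{down}
P(R_m\leq-1)\leq 2vq_2\leq\frac14q_2.
\end{align}

Inserting (\ref{up}) and (\ref{down}) in (\ref{three}), we get
$$
P(|S|<1)\geq c_n\left(1+\frac{3}{160}q_0+\frac14q_2\right).
$$
If $q_0+q_2>0$, then (A) holds. If $q_0=q_2=0$, then (\ref{up}) and (\ref{down}) show that $|R_m|<1$ always, which is (B).

\subsection{The case of $n\geq 5$, $k=2,3$}

Let $a$ be $k$-clustered with $h\geq 0$, where $k=2$ and $5\leq n\leq 14$, or $k=3$ and $n\in\{6,7\}$. Put $p=P(K=k)$. By (\ref{var}) and Chebyshev's inequality,
\begin{align}\label{centre}
P(|S|<1,\ K=k)\geq p(1-v).
\end{align}

{\it Case 1}: $n=5$. Here $k=2$, $p=0.3456$ and $v\leq 1/12$. If $a$ were a permutation of $(\frac12,\frac12,-\frac12,-\frac12,0)$, then $I$ or its complement would contain indices with $|b_i-b_j|=|a_i-a_j|\geq 1/2$, giving $v\geq 1/8$. So by (\ref{far}) there are no two disjoint far pairs.

The six pairs with exactly one index in $I$ can be arranged in three couples, each consisting of two disjoint pairs. Hence at least three of the six are near. On the corresponding events $D_{\{i,j\}}$ we have $K\neq 2$. Together with (\ref{centre}), this gives
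$$
P(|S|<1)\geq\frac{11}{12}\cdot 0.3456+3\cdot\frac{5!}{5^5}=0.432>0.4096=c_5,
$$
and (A) holds.

\smallskip
{\it Case 2}: $n\geq 6$. Here $4/3\leq\sigma^2\leq 12/7$ and $v\leq 3/40$. So $1/2<h\leq\sqrt3/2$, and with $\delta:=1-h$ we have $h\delta>0.116>3v/2$.

We use a two-sided form of Cantelli's inequality: if $Z$ has mean zero and variance $s\leq h\delta$, then
\begin{align}\label{cant}
P(|Z+h|<1)\geq\frac{\delta^2}{\delta^2+s}.
\end{align}
To see this, put $\mu=s/\delta\leq h$. The event $|Z+\mu|<\delta+\mu$ implies $|Z+h|<1$. By Markov's inequality, it fails with probability at most $(s+\mu^2)/(\delta+\mu)^2=s/(\delta^2+s)$.

Let $r_+=k/(k+1)$ and $r_-=(n-k)/(n-k+1)$. Then $P(K=k\pm1)=r_\pm p$, and (\ref{var}) gives $v_{k\pm1}\leq v/r_\pm\leq 3v/2$. Moreover, $\sqrt{1-v}\leq 1-v/2$ and $\sigma^{-2}\geq 10v$ yield
$$
\delta^2\geq\frac{(\sigma-1+v/2)^2}{\sigma^2}\geq\xi v,\qquad\mbox{where}\quad\xi:=10(\sigma-1)^2+\frac{\sigma-1}{\sigma^2}.
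$$
Apply (\ref{cant}) to $\pm R$ conditioned on $K=k\pm1$, and add (\ref{centre}). We obtain
\begin{align}\label{tab}
P(|S|<1)\geq p\left(1-\frac{1}{10\sigma^2}+\frac{r_+^2\xi}{1+r_+\xi}+\frac{r_-^2\xi}{1+r_-\xi}\right).
\end{align}
The right side increases in each of $p,\sigma,\xi,r_+,r_-$, and $\xi$ increases in $\sigma\in[1,2]$. In the following table, the entries after the first two columns are lower bounds.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$k$ & $n$ & $\sigma^2$ & $\xi$ & $r_+$ & $r_-$ & $p$ & right side of (\ref{tab})\\
\hline
$2$ & $6$ & $4/3$ & $0.355$ & $2/3$ & $4/5$ & $0.329$ & $0.404$\\
$2$ & $7,8,9$ & $10/7$ & $0.5$ & $2/3$ & $5/6$ & $0.306$ & $0.41$\\
$2$ & $10,\ldots,14$ & $8/5$ & $0.86$ & $2/3$ & $8/9$ & $0.29$ & $0.45$\\
$3$ & $6,7$ & $3/2$ & $0.65$ & $3/4$ & $3/4$ & $0.29$ & $0.41$\\
\hline
\end{tabular}
\end{center}
Since $c_n\leq c_6<0.402$, alternative (A) holds in every row.

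\subsection{The case of $n\leq 4$}

If $n=2$, then $S=0$ on $\{N_1=1\}$, so (B) holds.

If $n=3$, the three coordinates lie in an interval of length $\sqrt2$, so some pair is near, say $\{2,3\}$. Since $\{N_1=1\}=D_0\cup D_{\{2,3\}}$, again (B) holds.

Let $n=4$. By (\ref{far}) and the assumption of Proposition \ref{key}, any two far pairs intersect. If at least four of the six pairs are near, then
$$
P(|S|<1)\geq 5\cdot\frac{4!}{4^4}=\frac{120}{256}>\frac{108}{256}=c_4,
$$
and (A) holds.

Otherwise there are three far pairs. All coordinates lie in an interval of length $\sqrt2<2$, so these pairs do not form a triangle. Hence they share an index, say $1$. For the same reason, the differences $a_1-a_j$, $j=2,3,4$, have a common sign, which we may take to be positive. For $I=\{1\}$, we then have $h-b_j=a_1-a_j\geq 1$, while $h\leq 2/\sqrt3<7/6$ by (\ref{dec}). So $b_j<1/6$ for $j=2,3,4$. As $b_2+b_3+b_4=0$, it follows that also $b_j>-1/3$. On $\{N_1=1\}$, the variable $S$ is a sum of three terms taken from $b_2,b_3,b_4$, and therefore $|S|<1$. Thus (B) holds.

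This completes the proof of Proposition \ref{key}, and hence of Theorem \ref{main}. \hfill$\Box$

\end{document}
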